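\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\vec}{\mathbf}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cyc}{cyc}

\title[The Neumann series iteration on non-Hermitian matrices]{Universality and a freezing transition for the Neumann series iteration on complex iid matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be an $n\times n$ matrix whose entries are independent copies of $\xi/\sqrt n$, where $\xi$ is complex, $\E\xi=\E\xi^2=0$, $\E|\xi|^2=1$ and $\E|\xi|^9<\infty$. For a deterministic unit vector $\vec b$, we find $\|A^k\vec b\|$ up to a factor $n^{o(1)}$, for all $k$ at once. We show that $\|A^k\vec b\|^2$ is asymptotic to an explicit deterministic curve for $k\le\tau\sqrt{n\log n}$ if $\tau<1$, and that after scaling it has a $1/\tau$-stable limit at $k=\lfloor\tau\sqrt{n\log n}\rfloor$ if $\tau>1$. We deduce universal limit laws for the number of Neumann series iterations needed to solve $(I-A/r)\vec x=\vec b$ when $r$ lies in the critical window for convergence. For a tolerance $n^{-p}$ with $0<p<1/4$, this number is deterministic to leading order, even when the series diverges. For $p>1/4$, its scaled limit is the reciprocal of the positive part of a shifted and reflected Gumbel variable.
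\end{abstract}

\maketitle

\section{Introduction}

The iteration $\vec x_k=M\vec x_{k-1}+\vec b$ sums the Neumann series for $(I-M)^{-1}\vec b$, and every stationary linear iterative method has this form. Zhang and Trogdon \cite{ZT} began its probabilistic analysis. For Hermitian random $M$ with spectrum in $(-1,1)$, under assumptions on the extreme eigenvalues, they showed that a scaled upper bound for the iteration count converges to $1/X$, where $X$ is the scaled gap between the spectrum and $1$. They suggested that the iteration should inherit universality from these eigenvalues. Universality of halting times was observed in \cite{PDM,DMOT} and has been proved for several algorithms with Hermitian input \cite{DT,PT}.

In this paper we analyze the actual iteration count for $M=A/r$, where $A$ has independent, identically distributed (iid) complex entries with nine moments, the first two of which match the complex Gaussian law. Such a matrix is far from normal, so its eigenvalues alone do not determine the residual $M^k\vec b$. We describe $\|A^k\vec b\|$ for every $k$ and find a transition at $k=\sqrt{n\log n}$. Before this time many eigenvectors contribute and the norm is asymptotically deterministic. Afterwards it freezes onto a few eigenvalues, each with condition number $n^{1/4+o(1)}$. At the threshold of convergence this produces a critical tolerance $n^{-1/4}$. Below it a $1/X$ law holds for the true halting time. Above it the iteration halts whether or not the series converges.

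Norms of fixed powers of $A$ were bounded in \cite{BY}. The continuous-time analogue of our problem was studied in \cite{CM}, and in \cite{EKR} for times up to a small power of $n$. The closest work is that of Seleznova and D\"ornemann \cite{SD}, who treat $n^{-1}\|A^k\|_F^2$ for complex Gaussian entries. They give its mean, which is the curve $F$ below and which they credit to earlier work of Seleznova. They also show that its relative variance tends to zero until $k^2\approx\frac12n\log n$ and diverges afterwards. For $\|A^k\vec b\|^2$ we show that the law of large numbers persists until $k^2\approx n\log n$, we identify what replaces it, and we remove the Gaussian assumption. The transition is of the kind known for sums of independent random exponentials \cite{BBM}. The Gumbel law for the spectral radius is due to Rider \cite{Ri} for Gaussian entries, and to Cipolloni, Erd\H os and Xu \cite{CEX} for complex entries with all moments finite.

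Section 2 fixes the algorithm and the halting criteria. Section 3 states the main theorem and derives the halting time laws from it. Section 4 proves the main theorem, apart from a moment computation given in the appendix.

\section{The algorithm}

\subsection{The Neumann series iteration}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{definition}
Given $M\in\mathbb C^{n\times n}$ and a unit vector $\vec b$, the Neumann series iteration is $\vec x_0=\vec 0$ and $\vec x_k=M\vec x_{k-1}+\vec b$ for $k\ge1$.
\end{definition}

Suppose $I-M$ is invertible and let $\vec x=(I-M)^{-1}\vec b$. The error and the residual are
\begin{align}\label{eq:err}
\vec x-\vec x_k=(I-M)^{-1}M^k\vec b,\qquad \vec b-(I-M)\vec x_k=M^k\vec b.
\end{align}
These identities do not require the series to converge.

\subsection{Halting criterion}
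We use the four quantities of \cite{ZT}, written so that they make sense for a divergent series.

\begin{definition}
For $\epsilon>0$, the halting times are
\begin{align*}
k_\epsilon=\min\{k:\|\vec x-\vec x_k\|<\epsilon\},\qquad k^*_\epsilon=\min\{k:\|M^k\vec b\|<\epsilon\},
\end{align*}
and their worst-case upper bounds are
\begin{align*}
K_\epsilon=\min\{k:\|(I-M)^{-1}M^k\|<\epsilon\},\qquad K^*_\epsilon=\min\{k:\|M^k\|<\epsilon\}.
\end{align*}
Here $\min\emptyset=\infty$, and $k_\epsilon=K_\epsilon=\infty$ if $I-M$ is singular.
\end{definition}

\section{Results}

\subsection{Main theorem}

\begin{definition}\label{d:iid}
Fix a complex random variable $\xi$ with $\E\xi=\E\xi^2=0$, $\E|\xi|^2=1$ and $\E|\xi|^9<\infty$. An \emph{iid matrix} is an $n\times n$ matrix $A$ whose entries are independent copies of $\xi/\sqrt n$. It is a \emph{Ginibre matrix} if $\xi$ is Gaussian. Its spectral radius is denoted by $\rho$.
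\end{definition}

An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. It holds with overwhelming probability (w.o.p.) if its probability is $1-O(n^{-D})$ for every $D$. An estimate containing $o(1)$ is said to hold w.h.p.\ or w.o.p.\ if, for every fixed $\delta>0$, it does so with the $o(1)$ terms bounded by $\delta$. Put
\begin{align*}
T=\sqrt{n\log n},\qquad \gamma_n=\log\frac{n}{2\pi(\log n)^2},\qquad r_n(y)=1+\sqrt{\frac{\gamma_n}{4n}}+\frac{y}{\sqrt{4n\gamma_n}}.
\end{align*}
With $x_+=\max\{x,0\}$, $F(0)=1$ and $\nu\in\{0,1\}$, put
\begin{align*}
F(t)=\frac{\sinh(t^2/2)}{t^2/2},\qquad \kappa_\nu(\tau)=-\frac14+\frac{(1+\nu-\tau)_+^2}{4(1+\nu)}.
\end{align*}

\begin{theorem}\label{t:main}
Let $A$ be an iid matrix as in Definition~\ref{d:iid} and let $\vec b=\vec b_n$ be a deterministic unit vector. Fix $0<\eta<1$ and $y\in\mathbb R$, and put $r=r_n(y)$.
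\begin{enumerate}[(a)]
\item With high probability, for all $0\le k\le(1-\eta)T$,
\begin{align*}
\|A^k\vec b\|^2=(1+o(1))F(k/\sqrt n).
\end{align*}
\item If $\tau>1$ is fixed and $k=\lfloor\tau T\rfloor$, then $T\,r_n(0)^{-2k}\|A^k\vec b\|^2$ converges in distribution to the positive stable variable $Z_\tau$ with
\begin{align*}
\E e^{-uZ_\tau}=\exp\left(-\frac{\pi/\tau}{\sin(\pi/\tau)}\,u^{1/\tau}\right),\qquad u\ge0.
\end{align*}
\item With high probability, $r-A$ is invertible and, for all $k\ge0$ and $\nu\in\{0,1\}$,
\begin{align*}
\|(r-A)^{-\nu}A^k\vec b\|=\rho^k\,n^{\kappa_\nu(k/T)+o(1)}.
\end{align*}
\item With high probability, for all $k\ge\eta T\log n$ and $\nu\in\{0,1\}$,
\begin{align*}
\|(r-A)^{-\nu}A^k\|=\rho^k\,n^{1/4+o(1)}.
\end{align*}
\end{enumerate}
\end{theorem}

We also use the Gumbel law
\begin{align}\label{eq:gumbel}
\P(\rho\le r_n(y))\to\P(\mathcal G\le y):=\exp(-e^{-y}).
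\end{align}
It is stated in \cite{CEX} for entries with all moments finite. Under Definition~\ref{d:iid} we recover it from the Gaussian case while proving Theorem~\ref{t:main}.

\begin{remark}
Real entries are not covered, and we have not optimized the number of moments. For $k/T\to1$ we prove only the logarithmic asymptotics (c).
\end{remark}

\subsection{Halting times}

\subsubsection{The threshold of convergence}
By \eqref{eq:gumbel}, the Neumann series of $A/r_n(y)$ converges with limiting probability $\exp(-e^{-y})$.

\begin{theorem}\label{t:halt}
In the setting of Theorem~\ref{t:main}, let $M=A/r_n(y)$ and $X=(y-\mathcal G)_+$. Suppose $0<\epsilon=\epsilon_n\le1/4$ and $\log(1/\epsilon)/\log n\to p\in[0,\infty)$.
\begin{enumerate}[(i)]
\item If $p<1/4$, then in probability
\begin{align*}
\frac{k_\epsilon}{\sqrt{n\log n}}\to2-\sqrt{2-8p},\qquad \frac{k^*_\epsilon}{\sqrt{n\log n}}\to1-\sqrt{1-4p}.
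\end{align*}
\item If $p>1/4$, then w.h.p.\ $k_\epsilon$ is finite exactly when the Neumann series of $M$ converges, and
\begin{align*}
\frac{k_\epsilon}{(2p-\frac12)\sqrt n\,(\log n)^{3/2}}\to\frac1X
\end{align*}
in distribution on $[0,\infty]$. The same holds for $k^*_\epsilon$.
\item For every $p\ge0$,
\begin{align*}
\frac{K_\epsilon}{(2p+\frac12)\sqrt n\,(\log n)^{3/2}}\to\frac1X
\end{align*}
in distribution on $[0,\infty]$. The same holds for $K^*_\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:gumbel}, $X_n=\sqrt{4n\gamma_n}(r-\rho)$ converges in distribution to $y-\mathcal G$. Moreover,
\begin{align}\label{eq:ratio}
(\rho/r)^k=n^{-(1+o(1))X_nk/(2T\log n)}.
\end{align}
By \eqref{eq:err} and Theorem~\ref{t:main}(c), the residual ($\nu=0$) and the error ($\nu=1$) have norm $(\rho/r)^kn^{\kappa_\nu(k/T)+o(1)}$. The first factor is $n^{o(1)}$ for $k\le2T$. Since $\kappa_\nu$ decreases strictly to $-1/4$ on $[0,1+\nu]$, solving $\kappa_\nu(\tau)=-p$ gives (i).

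For (ii), note that $\kappa_\nu(k/T)\ge-1/4$, with equality for $k\ge2T$. If $X_n\le0$, neither norm ever falls below $\epsilon$. If $X_n>0$, then by \eqref{eq:ratio} each first does so at $k=(2p-\frac12+o(1))T\log n/X_n$.

Part (iii) follows in the same way from Theorem~\ref{t:main}(d), once early halting is excluded. Fix $B>0$, work on $\{X_n\le B\}$, and let $k_1=\lfloor T\log n/(8B)\rfloor$. By (d), $\|M^k\|>1$ for $k_1\le k\le2k_1$. Every $1\le k\le k_1$ has a multiple in this range. Hence $\|M^k\|\ge1$ for all $k\le k_1$, by submultiplicativity. Since $\|A\|<3$ w.h.p.\ \cite[Chapter 5]{BS}, we also have $\|(I-M)^{-1}M^k\|\ge1/4$ for these $k$. Now let $B\to\infty$.
\end{proof}

\begin{remark}
Part (iii) is the non-Hermitian counterpart of the theorem of \cite{ZT}. For fixed $\epsilon$, however, $k_\epsilon=(2-\sqrt2+o(1))\sqrt{n\log n}$. The upper bound $K_\epsilon$ is then either infinite or too large by a factor of order $\log n$.
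\end{remark}

\subsubsection{A divergent series}
Fix $a>0$. By \eqref{eq:gumbel}, the Neumann series of $M=A/(1+a/\sqrt n)$ diverges w.h.p. It still reduces the residual to a universal level. Define $\epsilon_a\in(0,1)$ by $\epsilon_a^2=\min_{t\ge0}e^{-2at}F(t)$.

\begin{proposition}
Let $A$ and $\vec b$ be as in Theorem~\ref{t:main}, let $M=A/(1+a/\sqrt n)$, and fix $\epsilon$. If $\epsilon_a<\epsilon<1$, then $k^*_\epsilon/\sqrt n$ converges in probability to the smallest positive root of $e^{-2at}F(t)=\epsilon^2$. If $\epsilon<\epsilon_a$, then $k^*_\epsilon=\infty$ w.h.p.
\end{proposition}

\begin{proof}
For $k=t\sqrt n\le T/2$, Theorem~\ref{t:main}(a) gives $\|M^k\vec b\|^2=(1+o(1))e^{-2at}F(t)$. The logarithm of this function is convex, so its first passage through a level in $(\epsilon_a^2,1)$ is a strict crossing. For $k=\tau T$ with $\tau\ge1/2$, part (c) gives $\|M^k\vec b\|^2=n^{(1+o(1))\tau+2\kappa_0(\tau)}\ge n^{\tau/5}$.
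\end{proof}

\section{Lemmas and the proof of Theorem~\ref{t:main}}

We first treat Ginibre matrices, by showing that well-separated parts of the spectral edge contribute almost orthogonal vectors to $A^k\vec b$. The same estimates then control a replacement of the entries, which removes the Gaussian assumption.

Write $L=\log n$, $N=\lfloor\sqrt nL^3\rfloor$, $t=k/\sqrt n$, and
\begin{align*}
G(z)=(z-A)^{-1},\qquad f(z)=f_{k,\nu}(z)=z^k(r-z)^{-\nu}.
\end{align*}
The \emph{height} of $z$ is $s(z)=2\sqrt n\log|z|$, so that $|z|^{2k}=e^{ts(z)}$. We denote by $\vec g$ a vector of iid centered complex Gaussians of variance $1/n$, independent of $A$. Inner products are conjugate-linear in the first argument. The positive constants $c,C$ may depend on all fixed parameters.

\subsection{Ginibre matrices}
Until Section~\ref{s:comp}, $A$ is a Ginibre matrix. Its law is invariant under unitary conjugation, and $\|A\|\le3$ w.o.p. We use five further known facts. Below, $\Gamma_j$ is a Gamma variable of shape $j$, and $\overline\Phi$ is the standard normal tail function.

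\begin{enumerate}[(F1)]
\item The eigenvalues form a determinantal process with a projection kernel and intensity $\mu(z)=\frac n\pi\P(\Gamma_n>n|z|^2)$ \cite{HKPV}. For a $j\times j$ matrix with the same entry variance $1/n$, replace $\Gamma_n$ by $\Gamma_j$. The two-point function is at most $\mu(z)\mu(w)$. The number of points in a set is a sum of independent Bernoulli variables, whose parameters are the eigenvalues of the restricted kernel. The Fredholm determinant formula gives
\begin{align}\label{eq:fred}
\E\prod_\lambda(1+h(\lambda))\le\exp\int h\mu\qquad\text{for bounded }h\ge-1.
\end{align}
By the moderate deviation asymptotics of $\Gamma_n$, the intensity in terms of height and argument is
\begin{align}\label{eq:int}
(1+o(1))\sqrt n\,\overline\Phi(s)\,ds\,\frac{d\vartheta}{2\pi},\qquad0\le s\le L.
\end{align}
The expected number of eigenvalues above height $L$ is $O(n^{-D})$ for every $D$.

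\item On every half-line $[-B,\infty)$, the points $\sqrt{4n\gamma_n}(|\lambda|-r_n(0))$ converge to a Poisson process of intensity $e^{-x}dx$; see \cite{Ri} and \cite[Theorems 2.2 and 2.5]{CEX}. In particular $s_1:=s(\rho)=(1+o(1))\sqrt L$ w.h.p.

\item Given the eigenvalues, listed in any prescribed order, the entries above the diagonal in the Schur form of $A$ can be taken to be iid complex Gaussians of variance $1/n$ \cite{HKPV,BD}.

\item Let $P_\lambda$ be the spectral projector of $\lambda$. Given that $\lambda=z$ is an eigenvalue, $\|P_\lambda\|^{-2}$ has a density on $(0,1)$ of the form
\begin{align*}
x(1-x)^{n-2}e^{n|z|^2x}q_{n,z}(x),
\end{align*}
where $q_{n,z}$ is a polynomial of degree at most two. This is the joint density found by Fyodorov \cite{Fy}, after a change of variables.

\item With $h_j=j!/n^j$, we have \cite{AV}
\begin{align*}
\E|\det(z-A)|^4=\sum_{0\le i<j\le n+1}\frac{h_nh_{n+1}}{h_ih_j}(j-i)^2|z|^{2(i+j-1)}.
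\end{align*}
Since $h_n=\min_jh_j$ and $h_{n+1}\le2h_n$, this is at most $n^C|z|^{4n}$ for $|z|\ge1$.
\end{enumerate}

As in \cite{BD}, back substitution in the Schur form gives
\begin{align}\label{eq:prod}
1+\|G(z)\vec g\|^2=\prod_\lambda\left(1+\frac{E_\lambda}{n|z-\lambda|^2}\right),
\end{align}
where, given the eigenvalues, the $E_\lambda$ are iid standard exponential variables. Indeed, let $x_i$ be the coordinates of $G(z)\vec g$ in the Schur basis. Given the later coordinates, $(z-\lambda_i)x_i$ is a centered Gaussian of variance $(1+\sum_{j>i}|x_j|^2)/n$.

\begin{definition}
Let $\mathcal U=\{\vec e_1,\dots,\vec e_n,\vec b\}$ and $\sigma(\vec u,\vec v)=n^{-1/4}+|\langle\vec u,\vec v\rangle|$. Put $\ell=n^{-1/2}L^{-10}$. Let $\mathcal D$ be the set of $z$ with $0\le s(z)\le L$ whose distance from the spectrum is at least $\ell$.
\end{definition}

\begin{lemma}\label{l:res}
With overwhelming probability, every disc of radius $n^{-1/2}$ contains at most $L^{2/3}$ eigenvalues, and for all $z,w\in\mathcal D$ and $\vec u,\vec v\in\mathcal U$,
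\begin{align}
|\langle\vec u,G(z)\vec v\rangle|&\le n^{o(1)}\sigma(\vec u,\vec v),\label{eq:one}\\
|\langle G(z)\vec v,G(w)\vec v\rangle|&\le\frac{n^{o(1)}}{|z-w|+n^{-1/2}}.\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
The kernel in (F1) is dominated as an operator by that of the infinite Ginibre process. The restriction of the latter to a disc of radius $n^{-1/2}$ has eigenvalues $\P(\Gamma_j\le1)\le1/j!$, $j\ge1$. The disc therefore contains $m$ or more points with probability at most $\prod_{j\le m}(2/j!)$. Taking $m=\lceil L^{3/5}\rceil$ and using a covering proves the first claim.

It suffices to prove \eqref{eq:one} and \eqref{eq:two} w.o.p.\ for fixed $z,w$ with heights in $[0,L]$, on the event that both are at distance at least $\ell/2$ from the spectrum. These bounds imply $\|G\|\le n$, so they extend from a net of mesh $n^{-10}$ to $\mathcal D$.

\emph{Step 1: one resolvent.} In \eqref{eq:prod}, the eigenvalues within $n^{-1/2}$ of $z$ contribute at most $(L^{23})^{L^{2/3}}=n^{o(1)}$. For the others put $h(\lambda)=1/(n|z-\lambda|^2)\le1$. Over the region $|z-\lambda|>n^{-1/2}$ we have
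\begin{align*}
\int h^2\mu\le1,\qquad\int h\mu\le\tfrac12L+O(\log L).
\end{align*}
The second bound holds because $\mu\le n/\pi$, and $\mu$ is negligible outside a bounded part of a half-plane whose boundary passes within $L/\sqrt n$ of $z$. For each fixed integer $m\ge1$ we have $\E(1+E_\lambda h)^m\le1+mh+C_mh^2$. By \eqref{eq:fred}, the product over these eigenvalues has $m$th moment at most $n^{m/2+o(1)}$. By unitary invariance, w.o.p.
\begin{align}\label{eq:size}
\|G(z)\vec v\|\le n^{1/4+o(1)},\qquad\|G(z)\|_F\le n^{3/4+o(1)}.
\end{align}
The first claim of the lemma gives $n^{-1}|\tr G(z)|\le n^{-1}\sum_\lambda|z-\lambda|^{-1}\le n^{o(1)}$. Replacing $\vec v$ by $\vec g/\|\vec g\|$ and using concentration of Gaussian quadratic forms, we obtain $|\langle\vec v,G(z)\vec v\rangle|\le n^{o(1)}$. The component of $G(z)\vec v$ orthogonal to $\vec v$ has a uniformly distributed direction in $\vec v^\perp$. Together with \eqref{eq:size}, this proves \eqref{eq:one}.

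\emph{Step 2: two resolvents.} By \eqref{eq:size} we may assume $|z-w|\ge L^2/\sqrt n$, so that $|\bar zw-1|\ge|z-w|/2$. Let $\mathsf X$ be the matrix with columns $\vec p=G(z)\vec v$ and $\vec q=G(w)\vec v$. It is the unique solution of
\begin{align*}
A\mathsf X=\mathsf Y,\qquad\text{where }\mathsf Y:=\mathsf X\,\mathrm{diag}(z,w)-[\vec v\ \vec v].
\end{align*}
Put $\mathsf Q=\mathsf X^*\mathsf X$ and $\mathsf R=\mathsf Q^{-1/2}\mathsf Y^*\mathsf Y\mathsf Q^{-1/2}$. We claim that w.o.p.
\begin{align}\label{eq:iso}
\|\mathsf R-I\|\le L/\sqrt n.
\end{align}
Given this, $|\langle z\vec p-\vec v,w\vec q-\vec v\rangle-\langle\vec p,\vec q\rangle|\le n^{o(1)}$ by \eqref{eq:size}. Expanding and using \eqref{eq:one} gives $|\bar zw-1|\,|\langle\vec p,\vec q\rangle|\le n^{o(1)}$, which is \eqref{eq:two}.

To prove \eqref{eq:iso}, we may assume that $\|\mathsf R\|\le9$ and that the singular values of $\mathsf Y$ lie in $[1/n,n]$. For the lower bound, use
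\begin{align*}
A(\alpha\vec p+\beta\vec q)=G(z)G(w)\left[(\alpha w+\beta z)A\vec v-(\alpha+\beta)A^2\vec v\right]
\end{align*}
and the fact that $A\vec v,A^2\vec v$ have Gram matrix $I+o(1)$ w.o.p. By the Kac--Rice formula \cite[Chapter 6]{AW}, the density of $\mathsf X$ on the matrices of rank two is
\begin{align*}
(n/\pi)^{2n}(\det\mathsf Q)^{-n}e^{-n\tr\mathsf R}\;\E\left[|\det(z-A)\det(w-A)|^2\,\middle|\,A\mathsf X=\mathsf Y\right].
\end{align*}
In this conditional expectation $\mathsf X$ is deterministic and $A=\mathsf B+A'\Pi$. Here $\mathsf B=\mathsf Y\mathsf Q^{-1}\mathsf X^*$ has rank two and norm at most $3$, $A'$ is Ginibre, and $\Pi$ projects onto the orthogonal complement of the range of $\mathsf X$. Averaging over $A'(I-\Pi)$ and using Jensen's inequality gives
\begin{align*}
\E|\det(z-\mathsf B-A'\Pi)|^4\le\E|\det(z-\mathsf B-A')|^4.
\end{align*}
The right side depends only on the singular values of $z-\mathsf B$. All but at most four of these equal $|z|$, and all are at most $5$. For diagonal $\mathsf D$, the determinant $\det(\mathsf D-A')$ is affine in each entry of $\mathsf D$, and its $L^4$ norm is even in that entry. Changing an entry from $|z|$ to a number in $[0,5]$ therefore multiplies this norm by at most $5$. By (F5) and the Cauchy--Schwarz inequality, the conditional expectation is at most $n^C|zw|^{2n}$.

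Now $|zw|^{2n}d\mathsf X=d\mathsf Y$ and $\det\mathsf Q=\det(\mathsf Y^*\mathsf Y)/\det\mathsf R$. If \eqref{eq:iso} fails, then $(\det\mathsf R)^ne^{-n\tr\mathsf R}\le e^{-2n-cL^2}$. Finally, the Wishart change of variables $\mathsf S=\mathsf Y^*\mathsf Y$ gives, over our range of $\mathsf Y$,
\begin{align*}
\int\det(\mathsf Y^*\mathsf Y)^{-n}d\mathsf Y=\frac{\pi^{2n-1}}{(n-1)!\,(n-2)!}\int(\det\mathsf S)^{-2}d\mathsf S\le n^C(\pi e/n)^{2n}.
\end{align*}
The probability of failure is thus at most $n^Ce^{-cL^2}$.
\end{proof}

Define $W=W_{k,\nu}$ by
\begin{align*}
W^2=n^{\nu/2}\max_{0\le s\le s_1}e^{ts-(1+\nu)s^2/2}.
\end{align*}
The maximum is attained at $s=\min\{t/(1+\nu),s_1\}$. By (F2), w.h.p.\ and uniformly in $k$,
\begin{align}\label{eq:W}
W=\rho^kn^{\kappa_\nu(k/T)+o(1)}.
\end{align}

\begin{lemma}\label{l:cont}
For a deterministic $s_0\in[1,\sqrt L/2]$, let $\Omega$ be the union of $\{s(z)<s_0\}$ and the open discs of radius $\ell$ about the eigenvalues. With high probability, $\partial\Omega\subset\mathcal D$, $r\notin\overline\Omega$, and
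\begin{align}\label{eq:schur}
\left\|\int_{\partial\Omega}\psi(z)G(z)\vec v\,dz\right\|^2\le n^{o(1)}\int_{\partial\Omega}|\psi|^2\,|dz|
\end{align}
for all $\vec v\in\mathcal U$ and all bounded measurable $\psi$. If $s_0=1$, then also $\int_{\partial\Omega}|f|^2|dz|\le n^{o(1)}W^2$ for all $k\le N$ and $\nu\in\{0,1\}$.
\end{lemma}

\begin{proof}
By (F2) and \eqref{eq:int}, w.h.p.\ all heights are at most $2\sqrt L$ and no eigenvalue is within $n^{-1/2}$ of $r$. This gives the first two claims. By Lemma~\ref{l:res}, the part of $\partial\Omega$ in a disc of radius $d\ge n^{-1/2}$ has length $O(d)$. The right side of \eqref{eq:two} therefore has integral $n^{o(1)}$ over $w\in\partial\Omega$, and Schur's test gives \eqref{eq:schur}.

For an integer $0\le m\le2\sqrt L$, let $\Sigma_m$ be the sum of $\min\{|r-\lambda|^{-1},\sqrt n\}$ over the eigenvalues with height in $[m,m+1)$. By \eqref{eq:int}, $\E\Sigma_m\le CL\sqrt ne^{-m^2/2}$. By Markov's inequality, w.h.p.\ for all $m$,
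\begin{align}\label{eq:count}
\sum_{m\le s(\lambda)<m+1}|r-\lambda|^{-2\nu}\le3\Sigma_m^{1+\nu}\le n^{o(1)}\left(\sqrt ne^{-m^2/2}\right)^{1+\nu}.
\end{align}
Bounding $|\lambda|^{2k}$ by its largest value in each group gives
\begin{align*}
n^{-1/2}\sum_{s(\lambda)\ge0}|f(\lambda)|^2\le n^{o(1)}W^2.
\end{align*}
For $k\le N$, $|f|$ varies by a bounded factor on each small disc that meets $\partial\Omega$, so this bounds the contribution of the small circles. The circle $s(z)=1$ contributes at most $Cn^{\nu/2}e^t\le CW^2$.
\end{proof}

For the next two lemmas fix $0<\eta\le1/20$, and put
\begin{align*}
\beta=\eta/10,\qquad s_0=\beta\sqrt L,\qquad s_*=(1-\eta/2)\sqrt L.
\end{align*}
Call an eigenvalue \emph{isolated} if its height is at least $s_0+1$ and no other eigenvalue of height at least $s_0-1$ lies within distance $n^{-1/2+\beta^2/4}$. Let $\mathcal I$ be the set of isolated eigenvalues. By the two-point bound in (F1), the non-isolated eigenvalues with heights in $[s_0+1,2\sqrt L]$ have intensity at most
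\begin{align}\label{eq:noniso}
n^{-\beta^2/4+o(1)}\mu(z).
\end{align}

\begin{lemma}\label{l:exp}
With high probability, the unit right eigenvectors of the eigenvalues in $\mathcal I$ have Gram matrix $I+O(n^{-c})$ in norm, and so do their unit left eigenvectors. Moreover, for all $\eta T\le k\le N$ and $\nu\in\{0,1\}$,
\begin{align*}
\|f(A)\vec b\|=(1+o(1))S^{1/2}+O(n^{-c}W),\qquad S:=\sum_{\lambda\in\mathcal I}|f(\lambda)|^2\|P_\lambda\vec b\|^2.
\end{align*}
\end{lemma}

\begin{proof}
As in \cite{BZ}, place two eigenvalues $\lambda,\lambda'$ first in the Schur form $\mathsf T$. The inner product of their unit right eigenvectors has modulus at most $|\mathsf T_{12}|/|\lambda-\lambda'|$. By (F3), w.h.p.\ this is at most $L/(\sqrt n|\lambda-\lambda'|)$ for all pairs. The points of $\mathcal I$ are $n^{-1/2+\beta^2/4}$-separated and lie in an annulus of smaller width. The absolute off-diagonal row sums of the Gram matrix are therefore $O(L^2n^{-\beta^2/4})$. For left eigenvectors, apply the same argument to $A^*$.

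Write $f(A)\vec b=(2\pi i)^{-1}\int_{\partial\Omega}fG\vec b\,dz$, with $\Omega$ as in Lemma~\ref{l:cont}. The discs about the isolated eigenvalues are components of $\Omega$. They contribute $\sum_{\mathcal I}f(\lambda)P_\lambda\vec b$, whose norm is $(1+o(1))S^{1/2}$.

Apply \eqref{eq:schur} to the rest of $\partial\Omega$. By \eqref{eq:noniso}, the bound \eqref{eq:count} improves by a factor $n^{-c}$ for non-isolated eigenvalues above height $s_0+1$. Their circles thus contribute at most $n^{-c}W^2$ to $\int|f|^2|dz|$. The large circle and the remaining small circles contribute at most $n^{\nu/2+o(1)}e^{t(s_0+1)}$. This is also at most $n^{-c}W^2$, because $t\ge10s_0$ and $W^2\ge n^{\nu/2}e^{3ts_0-9s_0^2}$.
\end{proof}

By unitary invariance we may take $\vec b=\vec g/\|\vec g\|$ when studying $S$. Let $\vec u_\lambda$ be a unit left eigenvector and put $\zeta_\lambda=\sqrt n\langle\vec u_\lambda,\vec g\rangle$. Then w.h.p.
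\begin{align}\label{eq:mark}
\|P_\lambda\vec b\|^2=(1+o(1))\,n^{-1}\|P_\lambda\|^2|\zeta_\lambda|^2.
\end{align}
Given $A$, the vector $(\zeta_\lambda)_{\lambda\in\mathcal I}$ is complex Gaussian. Its covariance is $I+O(n^{-c})$ w.h.p., by Lemma~\ref{l:exp}. Put $\omega_\lambda=\|P_\lambda\|^2s(\lambda)/\sqrt n$, and call $\lambda$ \emph{typical} if $|\omega_\lambda-1|\le L^{-1/8}$.

Partition $[s_0+1,s_*]$ into intervals $J$ with lengths in $[1/L,2/L]$, and let $n_J=\sqrt n\int_J\overline\Phi$. Note that $n^c\le n_J\le\sqrt n$.

\begin{lemma}\label{l:wt}
Uniformly for $s_0\le s(z)\le2\sqrt L$ and large $n$,
\begin{align}\label{eq:typ}
\E\left[(1+\omega_\lambda)\mathbf 1\{\lambda\text{ is not typical}\}\,\middle|\,\lambda=z\right]\le e^{-\sqrt L}.
\end{align}
With high probability, for every $J$ and both $\vartheta\in\{\pi,L^5/n_J\}$,
\begin{align}\label{eq:bin}
\sum_{\substack{\lambda\in\mathcal I,\ s(\lambda)\in J\\|\arg\lambda|\le\vartheta}}\|P_\lambda\vec b\|^2=(1+o(1))\frac\vartheta\pi\int_J\frac{\overline\Phi(s)}s\,ds.
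\end{align}
\end{lemma}

\begin{proof}
Let $s=s(z)$. By (F4), the density of $v=\sqrt n\|P_\lambda\|^{-2}$ is proportional to $vq(v)\varphi(v)$, where $q$ is a polynomial of degree at most two, nonnegative on $(0,\sqrt n)$, and
\begin{align*}
\varphi(v)=(1-v/\sqrt n)^{n-2}e^{\sqrt n|z|^2v-s^2/2}.
\end{align*}
Since $\sqrt n|z|^2=\sqrt n+s+O(L/\sqrt n)$, we have $\varphi\ge c$ on $[s,s+1]$ and $\varphi(v)\le Ce^{-(v-s)^2/4}$ on $(0,\sqrt n)$. Also $q(v)\le C(1+|v-s|)^2\int_s^{s+1}q$. The density is therefore at most
\begin{align*}
C(v/s)(1+|v-s|)^2e^{-(v-s)^2/4}.
\end{align*}
Now $\omega_\lambda=s/v$, and $|v-s|\ge cL^{3/8}$ if $\lambda$ is not typical. This proves \eqref{eq:typ}.

There are $O(L^{3/2})$ regions in \eqref{eq:bin}. The number of eigenvalues in each has mean $(1+o(1))\vartheta n_J/\pi\ge cL^5$ and variance at most its mean. So w.h.p.\ all these counts are asymptotic to their means. By \eqref{eq:noniso}, \eqref{eq:typ} and Markov's inequality, the eigenvalues that are not isolated or not typical form a fraction $o(1)$ of each count. By \eqref{eq:typ} again, those that are not typical contribute negligibly to each sum. Given $A$, the sum of $|\zeta_\lambda|^2$ over $m$ isolated eigenvalues has mean $m$ and variance at most $2m$. Chebyshev's inequality and \eqref{eq:mark} complete the proof.
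\end{proof}

Two more lemmas cover early times. The first is proved in Appendix~\ref{a:1}.

\begin{lemma}\label{l:short}
With high probability, $\|A^k\vec b\|^2=(1+o(1))F(t)$ for all $k\le T/20$.
\end{lemma}

\begin{lemma}\label{l:early}
Fix $0<\eta<1$. With probability at least $1-C\sqrt\eta-o(1)$, where $C$ does not depend on $\eta$, we have $\|f_{k,1}(A)\vec b\|^2\ge n^{1/2-\sqrt\eta}/L$ for all $k\le\eta T$.
\end{lemma}

\begin{proof}
Use Householder reflections to bring $A$ to upper Hessenberg form $H$, in a basis whose first vector is $\vec b$. Let $x_j$ be the coordinates of $G(r)\vec b$. The vector $f_{k,1}(A)\vec b-r^kG(r)\vec b$ lies in the span of $\vec b,\dots,A^{k-1}\vec b$, which is the span of the first $k$ basis vectors. Hence
\begin{align*}
\|f_{k,1}(A)\vec b\|^2\ge\sum_{j>k}|x_j|^2=\|G(r)\vec b\|^2\prod_{j=1}^k(1-\theta_j),\qquad\theta_j=\frac{|x_j|^2}{\sum_{i\ge j}|x_i|^2}.
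\end{align*}
The last $n-j$ equations read $(r-H_{>j})(x_i)_{i>j}=H_{j+1,j}x_j\vec e_1$. The trailing block $H_{>j}$ is the Hessenberg form of a Gaussian matrix of dimension $n-j$ and entry variance $1/n$. The entry $H_{j+1,j}$ is the length of an independent Gaussian vector of that dimension and entry variance. Thus $1/\theta_j$ has the law \eqref{eq:prod} in dimension $n-j$, with $z=r$.

Let $h(\lambda)=1/(n|r-\lambda|^2)$ on the disc $|\lambda|^2\le1-4\sqrt{L/n}$, and $h=0$ elsewhere. For $j\le T$ the intensity on this disc is at least $(1-n^{-2})n/\pi$. Direct integration gives $\int h\mu\ge\log\sqrt{n/L}-C$ and $\int h^2\mu\le C$. Since $\E(1+E_\lambda h)^{-2}\le1-2h+6h^2$, \eqref{eq:fred} yields $\E\theta_j^2\le CL/n$.

Consequently $\max_{j\le T}\theta_j\le1/2$ w.h.p., and $\E\sum_{j\le\eta T}\theta_j\le C\eta L$. The same moment bound in dimension $n$ gives $\|G(r)\vec b\|^2\ge\sqrt n/L$ w.h.p. Now use $1-\theta_j\ge e^{-2\theta_j}$ and Markov's inequality.
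\end{proof}

\begin{proposition}\label{p:gin}
For Ginibre matrices, parts (a) and (b) of Theorem~\ref{t:main} hold, and part (c) holds for $k\le N$.
\end{proposition}

\begin{proof}
We may assume $\eta\le1/20$. By \eqref{eq:int} and \eqref{eq:typ},
\begin{align}\label{eq:mean}
\E\sum_{s(\lambda)\in ds}\|P_\lambda\vec b\|^2\le C\,\frac{\overline\Phi(s)}s\,ds,\qquad s_0\le s\le2\sqrt L.
\end{align}

(a) By Lemma~\ref{l:short} we may assume $\eta\sqrt L\le t\le t_*:=(1-\eta)\sqrt L$. Then $W^2=e^{t^2/2}$. By \eqref{eq:bin} and Laplace's method, the heights up to $s_*$ contribute to $S$ the amount
\begin{align*}
(1+o(1))\int_{s_0+1}^{s_*}e^{ts}\,\frac{\overline\Phi(s)}s\,ds=(1+o(1))\frac{e^{t^2/2}}{t^2}=(1+o(1))F(t).
\end{align*}
For $s\ge s_*$ we have $ts-t^2/2\le t_*s-t_*^2/2$. One application of Markov's inequality, at $t_*$, and \eqref{eq:mean} show that the larger heights contribute at most $n^{-c}e^{t^2/2}$, for all these $t$ at once. Lemma~\ref{l:exp} gives (a).

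(b) Here $W^2=n^{o(1)}r_n(0)^{2k}/T$, so by Lemma~\ref{l:exp} it suffices to study $Tr_n(0)^{-2k}S$. Fix $B>0$. With high probability, all eigenvalues with $|\lambda|\ge r_n(-B)$ are isolated and typical. By (F2) and \eqref{eq:mark}, their contribution converges in distribution to $\sum_{x_j\ge-B}E_je^{\tau x_j}$. Here $(x_j)$ is the Poisson process of (F2), and the $E_j$ are independent standard exponential variables.

By \eqref{eq:mean}, the other eigenvalues contribute in expectation at most
\begin{align*}
CTr_n(0)^{-2k}\int_{s_0}^{s(r_n(-B))}e^{ts}\,\frac{\overline\Phi(s)}s\,ds\le Ce^{-(\tau-1+o(1))B}.
\end{align*}
Indeed, the integrand has logarithmic derivative at least $c\sqrt L$, and $\overline\Phi$ equals $(1+o(1))e^B\sqrt{L/n}$ at the upper endpoint. Letting $B\to\infty$ gives the limit $\sum_jE_je^{\tau x_j}$. Its Laplace transform is
\begin{align*}
\exp\left(-\int_{\mathbb R}\frac{ue^{\tau x}}{1+ue^{\tau x}}e^{-x}dx\right)=\exp\left(-u^{1/\tau}\int_0^\infty\frac{dv}{1+v^\tau}\right)=\E e^{-uZ_\tau}.
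\end{align*}

(c) The upper bound follows from Lemma~\ref{l:cont} and \eqref{eq:W}. For the lower bound, first let $\eta T\le k\le N$ and put $s=t/(1+\nu)\ge5s_0$.

If $s\le s_*$, use \eqref{eq:bin} for the interval $J$ containing $s$, for which $n_J=n^{1/2+o(1)}e^{-s^2/2}$. Take $\vartheta=\pi$ if $\nu=0$. If $\nu=1$, take $\vartheta=L^5/n_J$, so that $|r-\lambda|\le n^{o(1)}/n_J$ in the sum. In both cases $S\ge n^{-o(1)}W^2$.

If $s>s_*$, then $\kappa_\nu(k/T)\le-1/4+\eta^2$. With high probability, the eigenvalue of largest modulus is isolated and typical and has $|\zeta_\lambda|^2\ge1/L$. Its term alone gives $S\ge n^{-1/2-o(1)}\rho^{2k}\ge n^{-2\eta^2-o(1)}W^2$. More generally, we may use \eqref{eq:bin} with $s_*$ replaced by $(1-\eta')\sqrt L$, for any fixed $0<\eta'<\eta/2$ and with $s_0$ unchanged, since its proof is the same. This replaces $\eta^2$ by $O(\eta'^2)$ in the last bound. Hence $S\ge n^{-o(1)}W^2$ throughout $\eta T\le k\le N$, and Lemma~\ref{l:exp} gives the lower bound there.

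For $k\le\eta T$, Lemmas~\ref{l:short} and~\ref{l:early} give $\|f(A)\vec b\|^2\ge n^{-2\sqrt\eta}W^2$ with probability at least $1-C\sqrt\eta-o(1)$. Since $\eta$ is arbitrary, (c) follows.
\end{proof}

\subsection{Comparison with Ginibre matrices}\label{s:comp}
We use Lindeberg's method \cite{Ch}, with an interpolation of the entry law as in \cite{KY}. No resolvent estimate for non-Gaussian entries is needed as input. Instead we construct a finite family of observables that bounds its own derivatives, and we put a cutoff on this family into the test function.

Let $\mathcal R$ be the set of numbers $r+(j+\frac12)/N$, $j\in\mathbb Z$, that lie in $[r_n(-\log L),r_n(\log L)]$. Let $\mathcal C$ consist of the point $r$ and the circles $|z|=R$ for $R\in\mathcal R$.

\begin{definition}\label{d:M}
Let $\mathcal M$ be the set of matrices with no eigenvalue on $\mathcal C$ for which the following hold, counting eigenvalues with multiplicity.
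\begin{enumerate}[(1)]
\item The radius $R(A)=\min\{R\in\mathcal R:R>\rho\}$ exists, and $R(A)\ge r_n(-\frac12\log L)$.
\item For some $R'\in\mathcal R$ with $R'\le R(A)-1/(\sqrt nL)$, exactly one eigenvalue has modulus greater than $R'$.
\item At most $L^2$ eigenvalues have modulus greater than $\min\mathcal R$.
\end{enumerate}
For $A\in\mathcal M$ put $w_{k,\nu}=R(A)^kn^{\kappa_\nu(k/T)}$.
\end{definition}

The set $\mathcal M$ is a union of components of the open set of matrices with no eigenvalue on $\mathcal C$, and $R(A)$ is locally constant on it. Also $1\le(R(A)/\rho)^k\le C$ for $k\le N$. For a Ginibre matrix, \eqref{eq:int} shows that the expected number of eigenvalues within $\ell$ of $\mathcal C$ is $O(L^3\cdot L^{3/2}\cdot L^{-10})$. Together with (F1) and (F2), this shows that $A\in\mathcal M$ and $\mathcal C\subset\mathcal D$ w.h.p.

\begin{lemma}\label{l:comp}
Fix $0<\delta\le10^{-3}$ and $\theta>0$. Let $\mathcal E$ be the set of $A\in\mathcal M$ such that $\|G(z)\|_F\le n$ on $\mathcal C$ and $\|f_{k,\nu}(A)\|_F\le2n^{1/2+\delta}w_{k,\nu}$ for all $k\le N$ and $\nu\in\{0,1\}$. For such $k,\nu$ and each $R\in\mathcal R$, let $I_{k,\nu}(R)$ be a deterministic closed interval, possibly empty or unbounded. Put $y_{k,\nu}=\log\|f_{k,\nu}(A)\vec b\|$. Then every iid matrix satisfies
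\begin{multline*}
\P\big(A\in\mathcal E,\ \dist(y_{k,\nu},I_{k,\nu}(R(A)))\le\theta\text{ for all }k,\nu\big)\\
\ge\P^{\mathrm{Gin}}\big(A\in\mathcal M,\ y_{k,\nu}\in I_{k,\nu}(R(A))\text{ for all }k,\nu\big)-o(1),
\end{multline*}
where $\P^{\mathrm{Gin}}$ refers to a Ginibre matrix.
\end{lemma}

\begin{proof}
By Proposition~\ref{p:gin}, we may intersect each interval with the interval of length $\delta L$ centered at $\log w_{k,\nu}$.

\emph{Step 1: the observables.} For $\vec u,\vec v\in\mathcal U$ put
\begin{align*}
\widehat G_{\vec u\vec v}(z)=\frac{\langle\vec u,G(z)\vec v\rangle}{n^{2\delta}\sigma(\vec u,\vec v)}.
\end{align*}
The observables of the first kind are the numbers $n^\delta\widehat G_{\vec u\vec v}(z)$, with $z$ in a net of $\mathcal C$ of mesh $n^{-10}$. Those of the second kind are the vectors
\begin{align}\label{eq:obs}
\frac{1}{2\pi i\,n^\delta w_{k,\nu}}\oint f_{k,\nu}(z)\prod_{l=1}^m\widehat G_{\vec u_l\vec v_l}(z)\;G(z)\vec v\,dz,
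\end{align}
where $k\le N$, $0\le m\le m_0:=\lceil3/\delta\rceil$, and all vectors are in $\mathcal U$. The contour encloses the spectrum but not $r$. Choose a fixed integer $q$ such that there are at most $n^{\delta q}$ observables $Y$, and define on $\mathcal M$
\begin{align*}
\Psi=\sum_Y\Psi_Y,\qquad\Psi_Y=(\|Y\|^2+n^{-2\delta})^q.
\end{align*}
For a Ginibre matrix, w.h.p.\ every observable has norm at most $n^{-\delta+o(1)}$. This follows from \eqref{eq:one}, \eqref{eq:W} and Lemma~\ref{l:cont}, taking the contour $\partial\Omega$ with $s_0=1$. In that case $\Psi=o(1)$.

Now let $A$ be any matrix in $\mathcal M_4:=\{A\in\mathcal M:\Psi\le4\}$. Every observable then has norm at most $2$. Extending from the net, we get $|\widehat G_{\vec u\vec v}|\le3n^{-\delta}$ and $\|G\|_F\le n$ on all of $\mathcal C$. In particular $\mathcal M_4$ is closed. The case $m=0$ of \eqref{eq:obs} shows that $\mathcal M_4\subset\mathcal E$.

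The vectors \eqref{eq:obs} with $m>m_0$ are then bounded as well. To see this, integrate over $|z|=R(A)$ and subtract the residue at $r$ if $r<R(A)$. Since $|r-z|\ge1/(2N)$ on this circle and $w_{k,\nu}\ge n^{-1/4}R(A)^k$, the norm is at most $n^2(3n^{-\delta})^m\le1$.

\emph{Step 2: derivatives.} Fix $(i,j)$. Let $\partial$ be the complex derivative in $A_{ij}$, and let $D^l$ denote any derivative of order $l$ in its real and imaginary parts. The observables are holomorphic in $A_{ij}$, and
\begin{align*}
\partial^lG=l!\,\langle\vec e_j,G\vec e_i\rangle^{l-1}\,G\vec e_i\vec e_j^*G.
\end{align*}
Thus the $l$th derivative of a vector \eqref{eq:obs} is a combination of a bounded number of vectors of the same form with $m+l$ factors. Keeping track of the normalizations, Step 1 gives $\|\partial^lY\|\le C\alpha_Y^l$ on $\mathcal M_4$ for $1\le l\le3$, where
\begin{align*}
\alpha_Y=\alpha_Y(i,j)=n^{2\delta}\Big(\sigma(\vec e_j,\vec e_i)+\sigma(\vec e_j,\vec v)+n^{1/4}\sum_{l=1}^m\sigma(\vec u_l,\vec e_i)\sigma(\vec e_j,\vec v_l)\Big).
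\end{align*}
The same bound holds for the first kind, with $m=1$ and $(\vec u_1,\vec v_1)=(\vec u,\vec v)$. Every unit vector satisfies $\sum_i\sigma(\vec u,\vec e_i)^3\le8n^{1/4}$. Hence, for every $Y$,
\begin{align}\label{eq:alpha}
\max_{i,j}\alpha_Y\le Cn^{1/4+2\delta},\qquad\sum_{i,j}\alpha_Y^3\le Cn^{5/4+6\delta}.
\end{align}
Because of the term $n^{-2\delta}$ in $\Psi_Y$, we have $|D^l\Psi_Y|\le C\Psi_Y(n^\delta\alpha_Y)^l$. By H\"older's inequality, on $\mathcal M_4$,
\begin{align*}
|D^l\Psi|\le C\Lambda_{ij}^{l/3},\qquad\Lambda_{ij}:=\sum_Y\Psi_Y(n^\delta\alpha_Y)^3.
\end{align*}
Set $\Lambda_{ij}=0$ outside $\mathcal M_4$. Then $\sum_{i,j}\Lambda_{ij}\le Cn^{5/4+9\delta}$ for every matrix.

Put $a_*=n^{-0.27}$. Suppose $A\in\mathcal M$ has $\Psi\le2$, and move one entry along a segment of length at most $2a_*$. While the matrix remains in $\mathcal M_4$, each $\log\Psi_Y$ changes by at most $Ca_*n^{1/4+3\delta}=o(1)$. By continuity, the whole segment lies in $\mathcal M_4$ and each $\Psi_Y$ changes by a factor of at most $2$. We refer to this as \emph{stability}.

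\emph{Step 3: the test function.} Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Writing $I_{k,\nu}(R(A))=[y^-_{k,\nu},y^+_{k,\nu}]$, define
\begin{align*}
\Xi=\sum_{k,\nu}\left(e^{L^2(y_{k,\nu}-y^+_{k,\nu}-\theta/2)}+e^{L^2(y^-_{k,\nu}-y_{k,\nu}-\theta/2)}\right),\qquad h=\chi(\Psi)\chi(\Xi).
\end{align*}
Set $h=0$ outside $\mathcal M$ and wherever one of the intervals is empty. Then $h$ is smooth on $\mathbb C^{n\times n}$. It vanishes outside the event on the left side of the lemma. It equals $1$ on the event on the right side whenever $\Psi\le1$. So it suffices to show that $\E h-\E^{\mathrm{Gin}}h\to0$.

On the support of $h$ we have $\|f_{k,\nu}(A)\vec b\|\ge n^{-\delta}w_{k,\nu}$. Therefore $|D^ly_{k,\nu}|\le C(n^{2\delta}\alpha_0)^l$, where $\alpha_0$ is the value of $\alpha_Y$ for $m=0$ and $\vec v=\vec b$. This value does not depend on $k$ or $\nu$, so $|D^l\Xi|\le C(n^{3\delta}\alpha_0)^l$ there. For $1\le l\le3$ and every matrix we obtain
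\begin{align}\label{eq:hder}
|D^lh|\le C\Theta_{ij}^{l/3},\qquad\Theta_{ij}:=\Lambda_{ij}+(n^{3\delta}\alpha_0)^3,\qquad\sum_{i,j}\Theta_{ij}\le Cn^{5/4+15\delta}.
\end{align}
By \eqref{eq:alpha}, also $|D^lh|\le Ca_*^{-l}$.

\emph{Step 4: replacement.} For $0\le u\le1$, let $A^u$ have independent entries, each with the law of $\xi/\sqrt n$ with probability $u$ and with the Ginibre law otherwise. Let $h_{ij}(a)$ be the value of $h$ at $A^u$ with entry $(i,j)$ replaced by $a$. If $\xi$ and a standard complex Gaussian $\xi'$ are independent of $A^u$, then
\begin{align*}
\frac d{du}\E h(A^u)=\sum_{i,j}\E\left[h_{ij}(\xi/\sqrt n)-h_{ij}(\xi'/\sqrt n)\right].
\end{align*}
The quadratic Taylor polynomial of $h_{ij}$ at $0$ has the same expectation under both laws. Let $\Delta_{ij}$ be the supremum of the third derivatives $|D^3h_{ij}|$ over $|a|\le a_*$. The Taylor remainder is at most $C\Delta_{ij}|a|^3$ for $|a|\le a_*$, and at most $C(|a|/a_*)^9$ otherwise. The $(i,j)$ term is therefore bounded in modulus by $Cn^{-3/2}\E\Delta_{ij}+Cn^{-2.07}$.

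The event $|A^u_{ij}|\le a_*$ is independent of $\Delta_{ij}$ and has probability at least $1/2$. On it, stability and \eqref{eq:hder} give $\Delta_{ij}\le C\Theta_{ij}(A^u)$. Hence $\E\Delta_{ij}\le C\E\Theta_{ij}(A^u)$. Summing over $(i,j)$ and integrating in $u$, we conclude that
\begin{align*}
|\E h-\E^{\mathrm{Gin}}h|\le Cn^{-1/4+15\delta}+Cn^{-0.07}.
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We combine Proposition~\ref{p:gin} with Lemma~\ref{l:comp}, taking every unspecified interval to be $\mathbb R$. First, $A\in\mathcal E$ w.h.p.\ for every $\delta$. For (a), let $I_{k,0}$ be the interval of radius $\theta$ about $\frac12\log F(t)$, for each $k\le(1-\eta)T$. For (b), constrain only $y_{k,0}$ with $k=\lfloor\tau T\rfloor$, to a half-line of either orientation. In both cases let $\theta\to0$. For (c) with $k\le N$, use the intervals of radius $\delta L$ about $\log w_{k,\nu}$ and let $\delta\to0$. Making the intervals empty for all $R$ on one side of a given radius, and using (F2), gives \eqref{eq:gumbel}.

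Next let $k\ge N$ and $A\in\mathcal E$, and let $\lambda_1$ be the eigenvalue of largest modulus. Integrate over the circle $|z|=R'$ of Definition~\ref{d:M}, subtracting the residue at $r$ if $r<R'$. This gives
\begin{align}\label{eq:late}
\|f(A)-f(\lambda_1)P_{\lambda_1}\|_F\le n^2(R')^k\le n^2e^{-cL^2}\rho^k.
\end{align}
The quantity $\rho^{-k}|f(\lambda_1)|$ does not depend on $k$. So (c) at $k=N$ implies (c) for all $k\ge N$.

It remains to prove (d). By \eqref{eq:late} we may assume $\eta TL\le k\le N$. The upper bound follows from the definition of $\mathcal E$. Part (c) holds for every deterministic sequence of unit vectors, so it holds for a uniformly distributed $\vec b$ independent of $A$. For such a vector, w.h.p.\ $\|f(A)\vec b\|\le Ln^{-1/2}\|f(A)\|_F$ for all $k\le N$. Hence
\begin{align*}
\|f(A)\|_F\ge\rho^kn^{1/4-o(1)}.
\end{align*}
Now integrate over $|z|=\min\mathcal R$, as in \eqref{eq:late}. By conditions (1) and (3) of Definition~\ref{d:M}, $f(A)$ is within $n^2e^{-cL\log L}\rho^k$ in Frobenius norm of a matrix of rank at most $L^2$. Therefore $\|f(A)\|\ge\|f(A)\|_F/(2L)$, which proves (d).
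\end{proof}

\appendix
\section{Concentration at short times}\label{a:1}

\begin{proof}[Proof of Lemma~\ref{l:short}]
By unitary invariance it suffices to treat $Z=\|A^k\vec g\|^2$. With $m=k+1$, \cite[Proposition 2.1]{SD} gives
\begin{align*}
\E Z=\frac{n}{m(m+1)}\left[\prod_{j=0}^m\Big(1+\frac jn\Big)-\prod_{j=0}^m\Big(1-\frac jn\Big)\right]=(1+o(1))F(t),
\end{align*}
uniformly for $k\le T$. Put $\bar m=\max\{m,\sqrt n\}$. We show that
\begin{align}\label{eq:four}
\E(Z-\E Z)^4\le Cn^{-1}e^{64\bar m^2/n}.
\end{align}
For $k\le T/20$ the right side is $O(n^{-0.8})$. Since $F\ge1$, a union bound over $k$ then proves the lemma.

We use a Wick expansion similar to the one for Frobenius norms in \cite{SD}. Write
\begin{align*}
(A^k\vec g)_{x_0}=\sum A_{x_0x_1}\cdots A_{x_{k-1}x_k}g_{x_k}.
\end{align*}
The unconjugated factors of $Z^4$ occupy positions $(i,l)$ with $1\le i\le4$ and $0\le l\le k$, and so do the conjugated factors. The positions with a given $i$ form a \emph{block}. Put $(i,l)^+=(i,l+1)$. A Wick pairing is a bijection $\varpi$ of the positions that preserves the set of last positions. Define a permutation $\pi$ by
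\begin{align*}
\pi(i,0)=\varpi(i,0),\qquad\pi\big(\varpi(v)^+\big)=\varpi(v^+)\quad\text{if $v$ is not last}.
\end{align*}
The pairing determines the conjugated indices and forces the unconjugated indices to be constant on the cycles of $\pi$. Its weight is therefore $n^{\cyc(\pi)-4m}$, where $\cyc$ counts cycles.

The permutation $\pi$ determines $\varpi$. Indeed, the $i$th \emph{string} $\varpi(i,0),\dots,\varpi(i,k)$ starts at $\pi(i,0)$ and follows $v\mapsto\pi(v^+)$ until it reaches a last position. The permutations that occur are exactly those whose four strings all have length $m$. A block that is invariant under $\pi$ factors out as $\E Z$. By inclusion--exclusion, $\E(Z-\E Z)^4$ is the total weight of the permutations that occur and have no invariant block.

For such a $\pi$, let $j_i$ be the number of moved positions $(i,l)$ with $l>0$. Let $e_i=1$ if $(i,0)$ is moved, and $e_i=0$ otherwise. The \emph{pattern} of $\pi$ consists of these numbers and the fixed-point-free permutation induced on the $j=\sum_i(j_i+e_i)$ moved positions, listed in order. Cutting block $i$ just before each moved position with $l>0$ produces $j_i+1$ segments. Each string is a union of segments, and the pattern determines which ones. The pattern and the segment lengths determine $\pi$.

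Form the bipartite multigraph whose vertices are the four blocks and the four strings, and whose edges are the segments. The lengths at each vertex sum to $m$, so every component has as many blocks as strings. Fix a spanning forest, and let $1+d_i$ be its degree at block $i$. The lengths outside the forest determine all the lengths. A pattern therefore arises from at most $\prod_im^{j_i-d_i}/(j_i-d_i)!$ permutations.

A component with $p\ge2$ blocks contributes $p-1$ to $\sum_id_i$. If block $i$ is the only block in its component, then one string fills it, and $\pi$ maps its positions with $l>0$ into it. Since the block is not invariant, $e_i=1$. Hence $2\le\sum_i(d_i+e_i)\le8$, and the count above is at most
\begin{align*}
\frac{\bar m^{j-2}j^8}{\prod_i(j_i+e_i)!}.
\end{align*}
We now sum over patterns, using $j^8\le C2^j$ and the exponential generating function of permutations without fixed points. With $u=8\bar m/n$,
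\begin{align*}
\E(Z-\E Z)^4\le\frac{C}{\bar m^2}\sum_{j\ge0}\frac{u^j}{j!}\sum_{\substack{\varsigma\in S_j\\\text{no fixed point}}}n^{\cyc(\varsigma)}=\frac C{\bar m^2}\left(\frac{e^{-u}}{1-u}\right)^n\le\frac Cn\,e^{nu^2}.
\end{align*}
This is \eqref{eq:four}.
\end{proof}

\begin{thebibliography}{DMOT14}

\bibitem[AV03]{AV} G. Akemann and G. Vernizzi, \emph{Characteristic polynomials of complex random matrix models}, Nuclear Phys. B \textbf{660} (2003).

\bibitem[AW09]{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level sets and extrema of random processes and fields}, Wiley, 2009.

\bibitem[BBM05]{BBM} G. Ben Arous, L. Bogachev and S. Molchanov, \emph{Limit theorems for sums of random exponentials}, Probab. Theory Related Fields \textbf{132} (2005).

\bibitem[BD20]{BD} P. Bourgade and G. Dubach, \emph{The distribution of overlaps between eigenvectors of Ginibre matrices}, Probab. Theory Related Fields \textbf{177} (2020).

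\bibitem[BS10]{BS} Z. D. Bai and J. W. Silverstein, \emph{Spectral analysis of large dimensional random matrices}, 2nd ed., Springer, 2010.

\bibitem[BY86]{BY} Z. D. Bai and Y. Q. Yin, \emph{Limiting behavior of the norm of products of random matrices and two problems of Geman--Hwang}, Probab. Theory Related Fields \textbf{73} (1986).

\bibitem[BZ18]{BZ} F. Benaych-Georges and O. Zeitouni, \emph{Eigenvectors of non normal random matrices}, Electron. Commun. Probab. \textbf{23} (2018).

\bibitem[CEX23]{CEX} G. Cipolloni, L. Erd\H os and Y. Xu, \emph{Universality of extremal eigenvalues of large random matrices}, arXiv:2312.08325.

\bibitem[Cha06]{Ch} S. Chatterjee, \emph{A generalization of the Lindeberg principle}, Ann. Probab. \textbf{34} (2006).

\bibitem[CM98]{CM} J. T. Chalker and B. Mehlig, \emph{Eigenvector statistics in non-Hermitian random matrix ensembles}, Phys. Rev. Lett. \textbf{81} (1998).

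\bibitem[DMOT14]{DMOT} P. Deift, G. Menon, S. Olver and T. Trogdon, \emph{Universality in numerical computations with random data}, Proc. Natl. Acad. Sci. USA \textbf{111} (2014).

\bibitem[DT17]{DT} P. Deift and T. Trogdon, \emph{Universality for eigenvalue algorithms on sample covariance matrices}, SIAM J. Numer. Anal. \textbf{55} (2017).

\bibitem[EKR18]{EKR} L. Erd\H os, T. Kr\"uger and D. Renfrew, \emph{Power law decay for systems of randomly coupled differential equations}, SIAM J. Math. Anal. \textbf{50} (2018).

\bibitem[Fyo18]{Fy} Y. V. Fyodorov, \emph{On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles: combining partial Schur decomposition with supersymmetry}, Comm. Math. Phys. \textbf{363} (2018).

\bibitem[HKPV09]{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Zeros of Gaussian analytic functions and determinantal point processes}, Amer. Math. Soc., 2009.

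\bibitem[KY17]{KY} A. Knowles and J. Yin, \emph{Anisotropic local laws for random matrices}, Probab. Theory Related Fields \textbf{169} (2017).

\bibitem[PDM14]{PDM} C. W. Pfrang, P. Deift and G. Menon, \emph{How long does it take to compute the eigenvalues of a random symmetric matrix?}, MSRI Publications \textbf{65} (2014), 411--442.

\bibitem[PT20]{PT} E. Paquette and T. Trogdon, \emph{Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices}, arXiv:2007.00640.

\bibitem[Rid03]{Ri} B. Rider, \emph{A limit theorem at the edge of a non-Hermitian random matrix ensemble}, J. Phys. A \textbf{36} (2003).

\bibitem[SD26]{SD} M. Seleznova and N. D\"ornemann, \emph{Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces}, arXiv:2611.41087.

\bibitem[ZT19]{ZT} Y. Zhang and T. Trogdon, \emph{A probabilistic analysis of the Neumann series iteration}, arXiv:1909.07506.

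\end{thebibliography}
\end{document}
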